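# Exact conditions for the strong consistency of maximum likelihood estimates for unimodal densities below an envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the class of unimodal densities that lie below an upper semicontinuous function ψ and have a mode in a given closed set. Suppose that the true density f belongs to the class and that ψ is almost surely finite under f. We give necessary and sufficient conditions for asymptotic maximum likelihood estimates to be strongly consistent in every subfamily containing f. They consist of an entropy condition and an integral test of Erickson's type. For the whole class the entropy condition is superfluous, and if log⁺ψ is locally integrable under f, a single explicit integral decides consistency. In particular, in the family of all unimodal densities bounded by a given constant, the estimates are consistent for every member. This answers a question of Reiss (1973).

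*Key words and phrases.* Unimodal density, unknown mode, asymptotic maximum likelihood estimates, strong consistency, entropy, integral test.

## 1. Introduction

Reiss ([12], Theorem (4.2)) considered a family of unimodal densities bounded by an upper semicontinuous function ψ. He proved that asymptotic maximum likelihood (a.m.l.) estimates are strongly consistent for each member f with

$$\text{(a)}\ \int f\log\psi<\infty,\qquad \text{(b)}\ \int f\log f>-\infty. \tag{1.1}$$

Two examples showed that neither condition can simply be deleted. He left open whether (b) is needed for the family of all unimodal densities bounded by a constant ([12], after Corollary (4.6)).

For the family of all unimodal densities with a known mode, no condition is needed (Robertson [13]). Wang [17], Pfanzagl [10] and van de Geer [15] explained this by convexity; see also Chafaï and Concordet [4]. Convexity is lost when the mode is unknown, and also on passing to a subfamily. Bickel and Fan [2] and Birgé [3] treat an unknown mode by modifying the estimate.

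For nonconvex families there are the extensions of Wald's theorem [16] by Kiefer and Wolfowitz [7], Huber [6] and Perlman [9], and the theorem of Royset and Wets [14] for classes of semicontinuous functions. These work with integrable envelopes of the log likelihood, possibly after centering, weighting or grouping the observations. We know of no earlier determination of the pairs (f, ψ) for which the conclusion of Reiss's theorem holds, and of no published answer to his question.

Theorem (4.1) determines these pairs, assuming only that ψ is upper semicontinuous and almost surely finite. Theorem (4.3) treats the whole class below ψ and answers the question. Its converse part assumes that log⁺ψ is locally integrable under f. Section 2 contains the facts about unimodal functions that we need, and Section 3 derives upper and lower bounds for the likelihood. Section 4 contains the theorems, their corollaries and two examples.

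Our notation is as follows. The closed interval with end points x and y, in either order, is $[x,y]$. We write ∨ and ∧ for maximum and minimum, and $d_1(g,h)=\int|g-h|$.

A function $u:\mathbb R\to[0,\infty]$ is *unimodal with mode M* if it is upper semicontinuous, nondecreasing on $(-\infty,M]$ and nonincreasing on $[M,\infty)$. An integrable u is unimodal iff the sets $\{u\ge r\}$, $r>0$, are compact intervals or empty. Its modes are then its maximum points.

Throughout, $\psi:\mathbb R\to[0,\infty]$ is upper semicontinuous, $A\subset\mathbb R$ is closed, and

$$\mathscr U=\mathscr U(\psi,A)=\{g:\ g\text{ is a unimodal probability density with a mode in }A,\ g\le\psi\}.$$

We fix $f\in\mathscr U$ and a mode $m\in A$ of f. The observations $X_1,X_2,\dots$ are independent with density f and law P. **We assume that ψ < ∞ P-a.e.**, which is weaker than (1.1)(a). Let $P_n$ be the empirical measure, and put $L_n(g)=P_n\log g$ and $\ell_g=\log(g/f)$.

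**(1.2)** Let $f\in\mathscr H\subset\mathscr U$. Estimates $\hat f_n\in\mathscr H$ are *a.m.l. estimates for* $\mathscr H$ if $\sup_{\mathscr H}L_n-L_n(\hat f_n)\to0$ a.s. They are *m.l. estimates* if they attain the supremum. They are *strongly consistent* if $d_1(\hat f_n,f)\to0$ a.s.

The supremum is a.s. finite, so a.m.l. estimates exist. We do not require them to be measurable. Definition (1.2) is the customary one (see [4]). Its relation to the definition in [12] is explained after Theorem (4.1).

Put

$$\psi_m(x)=\inf_{[m,x]}\psi,\qquad \varphi(x)=\psi_m(x)\wedge|x-m|^{-1},\qquad w=1+\log^+(1/\varphi). \tag{1.3}$$

As the infimum of the functions $\psi(m+t(x-m))$, $0\le t\le1$, the function $\psi_m$ is upper semicontinuous. Hence φ is unimodal with mode m, and $f\le\varphi\le\psi$. For $\varepsilon\ge0$ put

$$\mathscr U_\varepsilon=\{g\in\mathscr U:d_1(g,f)\ge\varepsilon\},\qquad \Psi_\varepsilon(x)=\sup_{g\in\mathscr U_\varepsilon}g(x),\qquad G_\varepsilon=\log^+(\Psi_\varepsilon/\varphi), \tag{1.4}$$

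with $\sup\emptyset=0$. Thus $\Psi_0\le\psi$ is the smallest envelope of $\mathscr U$. Finally, with the convention $c/0=\infty$, put

$$c(x,y)=1+\log^+\frac{f(y)}{\varphi(x)},\qquad N_\varepsilon(x)=\Big(\int\Big(1\wedge\frac{c(x,y)}{G_\varepsilon(x)}\Big)P(dy)\Big)^{-1}. \tag{1.5}$$

A peak placed at an observation x can gain $G_\varepsilon(x)$ in log likelihood. It costs about $c(x,y)$ at each other observation y. So $N_\varepsilon(x)$ is roughly the number of observations needed to outweigh the peak.

We shall use four conditions.

- **(E)** $P\log(\varphi/f)<\infty$.
- **(T$_\varepsilon$)** $PN_\varepsilon<\infty$.
- **(T\*)** $P\big((\log^+\Psi_0)/w\big)<\infty$.
- **(R)** $f(x_0)<\psi_m(x_0)\wedge\operatorname{ess\,sup}f$ for some $x_0$.

Condition (R) says that ψ leaves some room above f, and it serves only to simplify the criterion. It holds if $\psi(x)\ge\kappa/(1+|x|)$ for some κ > 0, since $\psi_m\wedge\operatorname{ess\,sup}f$ is then not integrable. The use of a weight in sufficient conditions such as (T\*) goes back to Huber [6] and Perlman [9].

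## 2. The geometric background

The first lemma says that a density which exceeds 2φ somewhere must be small where f is large.

**(2.1) LEMMA.** *For $g\in\mathscr U$ and all x, y, we have $g(x)\wedge g(y)\wedge f(y)\le2\varphi(x)$.*

PROOF. Call the left side s. Then $\psi\ge g\ge s$ on $[x,y]$ and $\psi\ge f\ge s$ on $[y,m]$. These intervals cover $[m,x]$, so $s\le\psi_m(x)$. Moreover $s|x-m|\le s|x-y|+s|y-m|\le2$. ∎

The next operation takes the place of convex combinations.

**(2.2) LEMMA.** *Let $k\in\mathscr U$. Let $h\le\psi$ be integrable and unimodal, with a mode z at which $h(z)\le k(z)$. Then $k\oplus h=(k\vee h)/\int(k\vee h)$ belongs to $\mathscr U$, and*

$$k\oplus h\ge\frac{k\vee h}{1+\int h},\qquad d_1(k\oplus h,k)\le2\int h .$$

PROOF. For $0<r\le h(z)$ the compact intervals $\{k\ge r\}$ and $\{h\ge r\}$ both contain z. For $r>h(z)$ the second set is empty. So $k\vee h$ is unimodal, and every mode of k is one of its modes. Its integral Z lies in $[1,1+\int h]$, so division by Z preserves the bound ψ. Finally, both k and $k\oplus h$ are at distance $Z-1$ from $k\vee h$. ∎

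Raising the value of $g\in\mathscr U$ at a mode $M\in A$ to ψ(M) gives another member of $\mathscr U$. Let $\bar f$ be the version of f obtained in this way at m.

**(2.3) LEMMA.** (i) *Let $g_j\in\mathscr U$ have modes $M_j\in A$ with $M_j\to M$. There is a unimodal $u\le\psi$ with mode $M\in A$ and $\int u\le1$ such that, along a subsequence, $g_j\to u$ a.e. and $\limsup g_j\le u$ everywhere.*

(ii) *Each $\Psi_\varepsilon$ is Lebesgue measurable.*

PROOF. (i) (Compare [12], (2.11)–(2.13).) We have $g_j(x)\le1/|x-M_j|$. By Helly's theorem a subsequence converges at every $x\ne M$. The limit is at most ψ and is monotone on each side of M. Give it the value ψ(M) at M, and let u be its upper semicontinuous hull. Then $u\le\psi$, and Fatou's lemma gives $\int u\le1$.

(ii) By (i), the set of pairs $(M,g)$, with $g\in\mathscr U_\varepsilon$ and $M\in A$ a mode of g, has closed image in $\mathbb R\times L_1$. Its projection B on $\mathbb R$ is therefore analytic, hence Lebesgue measurable. For $r\ge0$, the set $\{\Psi_\varepsilon>r\}$ is the union of $B\cap\{\psi>r\}$ and of those intervals $\{g>r\}$, $g\in\mathscr U_\varepsilon$, that are nondegenerate. Any union of nondegenerate intervals is a Borel set. ∎

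For a given ε we may therefore work on a Borel set of P-measure one on which $x\ne m$, $0<f\le\varphi\le\psi<\infty$, and $\Psi_\varepsilon$ is Borel. All observations are assumed to lie in this set.

We shall use the following observation twice.

**(2.4)** Suppose that $f\ge s'>s$ on $[\mu-\rho,\mu+\rho]$, and that $g\in\mathscr U$ satisfies $d_1(g,f)<\rho(s'-s)$. Then g exceeds s somewhere on each side of μ, so $g(\mu)>s$.

**(2.5) PROPOSITION.** (i) *If* (R) *holds, there are ε > 0 and C ≥ 1 such that for every $k\in\mathscr U$ some $k'\in\mathscr U_\varepsilon$ satisfies $k'\ge k/C$.*

(ii) *If* (R) *fails, then* (E) *holds.*

PROOF. (i) Choose s and s′ with $f(x_0)<s<s'<\psi_m(x_0)\wedge\operatorname{ess\,sup}f$. Choose an interval $[\mu-\rho,\mu+\rho]$, ρ > 0, on which $f\ge s'$. Put $h=s1_{[\mu,x_0]}$ and $C=1+\int h$. Since $[\mu,x_0]\subset[\mu,m]\cup[m,x_0]$, we have $h\le\psi$.

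By (2.4) and (2.2), if $d_1(k,f)<\rho(s'-s)$ then $k\oplus h\in\mathscr U$ and $k\oplus h\ge k/C$. Since the normalizing constants are at least 1,

$$d_1(k\oplus h,f\oplus h)\le2d_1(k\vee h,f\vee h)\le2d_1(k,f).$$

We have $f<s$ near $x_0$, so $\int(f\vee h)>1$, whereas $f\vee h=f$ near μ. Hence $d=d_1(f\oplus h,f)>0$. Put $\varepsilon=(d/3)\wedge\rho(s'-s)$. Take $k'=k$ if $k\in\mathscr U_\varepsilon$, and $k'=k\oplus h$ otherwise.

(ii) Put $\beta=\operatorname{ess\,sup}f$. At each x, either $f(x)\ge\psi_m(x)$, so that $f(x)=\varphi(x)$, or $f(x)\ge\beta$. If β = ∞, then $f=\varphi$ a.e. Otherwise $f\log(\varphi/f)\le\beta\log^+(1/(\beta|x-m|))$ a.e., and this bound is integrable. ∎

**(2.6) PROPOSITION.** (i) (T$_0$) *implies* (T$_\varepsilon$) *for all ε > 0. Under* (R) *the converse holds.*

(ii) (T\*) *implies* (T$_0$). *If $P\log^+f<\infty$, the converse holds.*

(iii) (E) *holds if $\int\log(1+|\log|x-m||)\,P(dx)<\infty$.*

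PROOF. (i) Clearly $N_\varepsilon\le N_0$. Under (R), take ε and C from (2.5). Then $G_0\le G_\varepsilon+\log C$, so $1\vee G_0\le(1+\log C)(1\vee G_\varepsilon)$. Since $c\ge1$, we may replace $G_\varepsilon$ by $1\vee G_\varepsilon$ in (1.5). Hence $N_0\le(1+\log C)N_\varepsilon$.

(ii) Choose $\gamma\in(0,1]$ with $P(f\ge\gamma)\ge1/2$, and put $C=1+\log(1/\gamma)$. If $f(y)\ge\gamma$, then $w(x)\le Cc(x,y)$. Hence $N_0\le2+2CG_0/w$. Since $G_0\le\log^+\Psi_0+w$, the first assertion follows.

For the converse, $\int c(x,y)P(dy)\le(1+P\log^+f)\,w(x)$, and so $G_0/w\le(1+P\log^+f)N_0$. Also $\log^+\Psi_0\le G_0+\log^+(1/|x-m|)$. The last term is P-integrable. Indeed, it is at most $2\log^+f$ where $f\ge|x-m|^{-1/2}$, and $|x-m|^{-1/2}\log^+(1/|x-m|)$ is Lebesgue integrable.

(iii) The function $q(x)=\big(4|x-m|(1+|\log|x-m||)^2\big)^{-1}$ is a probability density, so $P\log^+(q/f)\le1$. Now use $\log(\varphi/q)\le\log4+2\log(1+|\log|x-m||)$. ∎

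## 3. Bounds for the likelihood

In this section ε > 0 is fixed. We write $G=G_\varepsilon$, $N=N_\varepsilon$ and

$$D_n(x)=\sum_{j\le n}c(x,X_j)\ge n .$$

When $c(x,y)$ does not depend on x, the next lemma is a form of Erickson's test [5]; see also Pruitt [11]. Part (ii) follows Erickson's argument. In part (i) we handle the dependence on x by splitting the sample.

**(3.1) LEMMA.** (i) *If $PN<\infty$, then a.s.*

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sum_{i\le n}\frac{G(X_i)}{D_n(X_i)}1\{G(X_i)>K\}=0 .$$

(ii) *If $PN=\infty$, then $\limsup_n G(X_n)/D_{n-1}(X_n)=\infty$ a.s.*

PROOF. Let $Y_1,Y_2,\dots$ be independent with law P. For fixed x put

$$S_k(x)=\sum_{j\le k}c(x,Y_j),\qquad \xi_j=1\wedge\frac{c(x,Y_j)}{G(x)},\qquad p=E\xi_j=\frac1{N(x)}.$$

(i) Let $V(x)=\sup_{k\ge1}k\,(1\wedge G(x)/S_k(x))$. We first show that $EV(x)\le8N(x)$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the sequence $Z_k=\exp(kp/2-\sum_{j\le k}\xi_j)$ is a nonnegative supermartingale with $Z_0=1$. Suppose $V(x)>v\ge4/p$. Then for some $k>v$,

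$$\sum_{j\le k}\xi_j\le S_k(x)/G(x)<k/v\le kp/4,$$

and so $Z_k>e^{vp/4}$. By the maximal inequality this has probability at most $e^{-vp/4}$. Integrating over v gives $EV(x)\le8/p$.

Now take $Y_j=X_{2j}$. By Fubini's theorem, $\int V\,dP<\infty$ a.s. For $n\ge2$ we have $D_n\ge S_{\lfloor n/2\rfloor}$ and $\lfloor n/2\rfloor\ge n/3$, so $1\wedge(G/D_n)\le3V/n$. Condition on the observations with even index, and apply the strong law to those with odd index. Almost surely, for all integers K,

$$\limsup_n\sum_{i\le n,\ i\text{ odd}}\Big(1\wedge\frac{G(X_i)}{D_n(X_i)}\Big)1\{G(X_i)>K\}\le\frac32\int_{G>K}V\,dP .$$

The right side tends to 0 as K → ∞. The same argument applies with the parities exchanged. Once the sum over all i is below 1, the truncation at 1 has no effect. This proves (i).

(ii) Fix $K\ge1$ and let $B_n=\{G(X_n)\ge KD_{n-1}(X_n)\}$. Let τ(x) be the first k with $S_k(x)>G(x)/K$. This stopping time is bounded, and $\sum_{j\le\tau}\xi_j\ge1/K$. Wald's identity gives $E\tau(x)\ge N(x)/K$. Hence

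$$\sum_{n\ge1}\Pr(B_n)=\int E\tau(x)\,P(dx)=\infty .$$

Deleting the first n terms of $D_{n+k-1}$ shows that $\Pr(B_n\cap B_{n+k})\le\Pr(B_n)\Pr(B_k)$. The Kochen–Stone lemma [8] states that, when the series diverges,

$$\Pr(B_n\text{ i.o.})\ge\limsup_n\frac{\big(\sum_{i\le n}\Pr B_i\big)^2}{\sum_{i,j\le n}\Pr(B_i\cap B_j)} .$$

Here the right side is at least 1/2. The event $\{B_n\text{ i.o.}\}$ is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. Let K run through the integers. ∎

For $a,b>0$ put $[t]_{a,b}=(-a)\vee(t\wedge b)$.

**(3.2) LEMMA.** *Almost surely, for all $a,b>0$,*

$$\limsup_n\ \sup_{g\in\mathscr U_\varepsilon}P_n[\ell_g]_{a,b}\le-\varepsilon^2/4+2e^{-a/2}.$$

PROOF. Let $\Delta_n$ be the supremum of $|P_n(J)-P(J)|$ over all intervals J. By the Glivenko–Cantelli theorem, $\Delta_n\to0$ a.s.

Given η > 0, choose disjoint intervals $J_1,\dots,J_r$, of total probability at least $1-\eta$, on each of which log f varies by at most η. Replacing log f by one of its values on $J_i$ changes $[\ell_g]_{a,b}$ there by at most η. The upper level sets of the resulting function on $J_i$ are intervals. Integrating over the levels, we obtain, uniformly in g,

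$$|(P_n-P)[\ell_g]_{a,b}|\le2\eta+(a+b)(\eta+2r\Delta_n).$$

It remains to bound $P[\ell_g]_{a,b}$. From $\log t\le2(\sqrt t-1)$ we get

$$P[\ell_g]_{a,b}\le2P\big(\sqrt{g/f}+e^{-a/2}-1\big)=-\int(\sqrt f-\sqrt g)^2+2e^{-a/2}.$$

By the Cauchy–Schwarz inequality, the last integral is at least $d_1(f,g)^2/4$. ∎

The positive parts of both theorems rest on the following bound.

**(3.3) PROPOSITION.** *Assume* (T$_\varepsilon$). *Let $0<\delta\le1$ and*

$$r_g=\log\frac{g}{f\vee\delta(g\wedge\varphi)} .$$

*Then $\limsup_n\sup_{g\in\mathscr U_\varepsilon}P_nr_g\le-\varepsilon^2/4$ a.s.*

PROOF. Fix a sample sequence for which (3.1)(i) and (3.2) hold. Let $a>0$ and $0<\eta<1$. Choose $K\ge1$ so that the sum in (3.1)(i) is at most η for all large n, and put $b=K+\log(1/\delta)$.

Take such an n and any $g\in\mathscr U_\varepsilon$. We may assume that $g(X_i)>0$ for all $i\le n$, since otherwise $P_nr_g=-\infty$. Put $Q=\{g>2\varphi,\ G>K\}$.

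We have $r_g\le\ell_g$ and $r_g\le\log(1/\delta)+\log^+(g/\varphi)$. The last term is at most G everywhere and at most K outside Q. Hence

$$r_g\le\ell_g\wedge b+G1_Q .$$

If $x\in Q$, then (2.1) gives $g(y)\wedge f(y)\le2\varphi(x)$ for all y. It follows that $c(x,y)\le2+\ell_g^-(y)$, where $\ell_g^-=(-\ell_g)\vee0$. Thus $D_n(x)\le n(2+P_n\ell_g^-)$ on Q, and

$$P_n(G1_Q)\le(2+P_n\ell_g^-)\sum_{i\le n}\frac{G(X_i)}{D_n(X_i)}1_Q(X_i)\le\eta\,(2+P_n\ell_g^-).$$

For every real t we have $t\wedge b+\eta t^-\le[t]_{a,b}+\eta a$. Therefore

$$P_nr_g\le P_n[\ell_g]_{a,b}+\eta(2+a).$$

By (3.2), the upper limit in question is at most $-\varepsilon^2/4+2e^{-a/2}+\eta(2+a)$. Let η → 0 and then a → ∞. ∎

In the other direction, a peak can be built at a cost of order $D_{n-1}$.

**(3.4) PROPOSITION.** *If $G(X_n)\ge1$, then*

$$\sup_{g\in\mathscr U_{\varepsilon/2}}nP_n\ell_g\ \ge\ G(X_n)-2-\log(16/\varepsilon)\,D_{n-1}(X_n).$$

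PROOF. The set $\mathscr U_\varepsilon$ is not empty, so $\varepsilon\le2$. Put $x=X_n$, $t=\varphi(x)$ and $\delta=\varepsilon/8$. Choose $k\in\mathscr U_\varepsilon$ with

$$k(x)\ge\Psi_\varepsilon(x)/e=te^{G(x)-1}\ge t .$$

The function $h=(f\wedge t)\vee t1_{[m,x]}$ is unimodal with mode x. It satisfies $h\le\psi$ and $\int h\le2$. By (2.2), $g=k\oplus\delta h$ lies in $\mathscr U_{\varepsilon/2}$ and $g\ge(k\vee\delta h)/2$. Hence $\ell_g(x)\ge G(x)-2$, and at every other observation y,

$$\ell_g(y)\ge-\log(2/\delta)-\log^+(f(y)/t)\ge-\log(16/\varepsilon)\,c(x,y).$$

Sum over the observations. ∎

## 4. Consistency

The assumptions of Section 1 remain in force.

**(4.1) THEOREM.** *The following assertions are equivalent.*

(i) *For every family $\mathscr H$ with $f\in\mathscr H\subset\mathscr U$, every sequence of a.m.l. estimates for $\mathscr H$ is strongly consistent.*

(ii) (E) *holds, and* (T$_\varepsilon$) *holds for every ε > 0.*

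*More precisely, put*

$$\Lambda_\varepsilon=\limsup_n\ \sup_{g\in\mathscr U_\varepsilon}P_n\ell_g. \tag{4.2}$$

*If* (ii) *holds, then $\Lambda_\varepsilon\le-\varepsilon^2/4$ a.s. for every ε > 0. If* (ii) *fails, then $\Lambda_\varepsilon=+\infty$ a.s. for some ε > 0.*

*Under* (R), *assertion* (ii) *is equivalent to* (E) *and* (T$_0$). *If also $P\log^+f<\infty$, it is equivalent to* (E) *and* (T\*).

PROOF. Assume (ii). For $0<\delta\le1$ we have $\ell_g\le r_g+\log^+(\delta\varphi/f)$. By (3.3) and the strong law,

$$\Lambda_\varepsilon\le-\varepsilon^2/4+P\log^+(\delta\varphi/f)\quad\text{a.s.}$$

By (E) and dominated convergence, the last term tends to 0 as δ → 0. Any a.m.l. estimates for a family containing f satisfy $\liminf P_n\ell_{\hat f_n}\ge0$ a.s. They therefore eventually leave each $\mathscr U_{1/j}$. This proves (i).

Suppose that (E) fails. By (2.5)(ii), condition (R) holds; take ε and C from (2.5)(i). By the second Borel–Cantelli lemma,

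$$\limsup_n n^{-1}\log(\varphi/f)(X_n)=\infty\quad\text{a.s.}$$

The density $k=\bar f\oplus\varphi(X_n)1_{[m,X_n]}$ satisfies $k\ge f/2$ and $k(X_n)\ge\varphi(X_n)/2$. For the corresponding $k'\in\mathscr U_\varepsilon$,

$$P_n\ell_{k'}\ge n^{-1}\log(\varphi/f)(X_n)-\log(2C).$$

So $\Lambda_\varepsilon=\infty$ a.s.

Suppose that (T$_\varepsilon$) fails for some ε > 0. Then (3.1)(ii), (3.4) and $D_{n-1}\ge n-1$ give $\Lambda_{\varepsilon/2}=\infty$ a.s.

In both cases $\Lambda_{\varepsilon'}=\infty$ a.s. for some ε′ > 0. Any a.m.l. estimates for $\{f\}\cup\mathscr U_{\varepsilon'}$ then lie in $\mathscr U_{\varepsilon'}$ infinitely often, a.s. So (i) fails. The last two assertions follow from (2.6). ∎

The use of a single extreme observation when (E) fails is taken from Examples (4.7) and (4.8) of [12], both of which violate (E). An earlier example of inconsistency involving infinite entropy is due to Bahadur [1].

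Theorem (4.1) contains Reiss's theorem. Condition (1.1)(a) gives (T\*), and (a) and (b) together give (E), because $\log(\varphi/f)\le\log^+\psi+\log^+(1/f)$. Three differences of convention remain.

First, [12] defines a.m.l. estimates by $\exp(-L_n(\hat f_n))-\exp(-\sup_{\mathscr H}L_n)\to0$. This implies (1.2) whenever $\sup_{\mathscr H}L_n$ is a.s. bounded above in n, as it is under (1.1)(a).

Second, [12] admits densities that are not upper semicontinuous. Passing to their upper semicontinuous hulls preserves the bound ψ and the distance $d_1$, and does not lower the likelihood. So our positive results cover them.

Third, [12] requires a family to contain the versions of its members that are raised to ψ at a mode in A. We do not impose this. The necessity of (ii) persists under that requirement if log⁺ψ is P-integrable over $I=A\cap\{f=\operatorname{ess\,sup}f\}$. To see this, adjoin to $\mathscr U_{\varepsilon'}$ all versions $g\in\mathscr U$ of f. Each differs from f only at m and at its own mode, so a.s.

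$$\sup_g P_n\ell_g\le n^{-1}\max_{i\le n}1_I(X_i)\log(\psi/f)(X_i)\to0 .$$

We turn to the whole class $\mathscr U$. Here a density g can be compared with a density near f that depends on g. This idea is due to Wang [17] and Pfanzagl [10]. Lemma (2.2) makes it available without convexity.

**(4.3) THEOREM.** (i) *Suppose that* (T$_\varepsilon$) *holds for every ε > 0, as it does under* (T\*) *and hence under* (1.1)(a). *Then every sequence of a.m.l. estimates for $\mathscr U$ is strongly consistent.*

(ii) *Suppose that log⁺ψ is P-integrable over bounded intervals, as it is when ψ is finite everywhere. Then* (T\*) *is also necessary: if it fails, every sequence of a.m.l. estimates for $\mathscr U$ almost surely fails to converge to f.*

PROOF. (i) Let $0<\varepsilon\le2$, $\delta=\varepsilon^2/16$ and $g\in\mathscr U_\varepsilon$. The function $u=g\wedge\varphi$ is integrable and unimodal. Let z be one of its modes, and put $v=u\vee u(z)1_{[m,z]}$. Then v is unimodal with mode m. Since $u(z)\le\varphi(z)$, we have $v\le\varphi$ and $\int v\le2$. By (2.2),

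$$g^*=\bar f\oplus\delta v\in\mathscr U,\qquad g^*\ge\frac{f\vee\delta(g\wedge\varphi)}{1+2\delta}.$$

Hence $L_n(g)-L_n(g^*)\le P_nr_g+2\delta$, and (3.3) gives

$$\limsup_n\Big(\sup_{\mathscr U_\varepsilon}L_n-\sup_{\mathscr U}L_n\Big)\le-\varepsilon^2/8\quad\text{a.s.}$$

So a.m.l. estimates eventually leave $\mathscr U_\varepsilon$.

(ii) Put $W=(\log^+\Psi_0)/w$ and suppose $PW=\infty$. Then $\limsup W(X_n)/n=\infty$ a.s.

Choose μ, ρ > 0 and $\gamma\in(0,1]$ with $f\ge2\gamma$ on $[\mu-\rho,\mu+\rho]$. Let $g\in\mathscr U$ satisfy $d_1(g,f)<\rho\gamma$ and $L_n(g)>-\infty$. By (2.4), $g(\mu)>\gamma$. Since $\int g=1$, it follows that $g\le1$ outside $J=[\mu-1/\gamma,\mu+1/\gamma]$. By the strong law there is a constant B such that a.s., for all large n and all such g,

$$P_n\log^+g\le P_n(1_J\log^+\psi)\le B .$$

Let $x=X_n$ and suppose $W(x)\ge1$. Choose $k\in\mathscr U$ with $\log k(x)\ge W(x)w(x)-1\ge0$. Put

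$$t=\gamma\wedge\varphi(x),\qquad h=(g\wedge t)\vee t1_{[\mu,x]} .$$

Then h is unimodal with mode x, and $h(x)=t\le k(x)$. Since $[\mu,x]\subset[\mu,m]\cup[m,x]$, we have $h\le\psi$ and $\int h\le3$. Thus $g'=k\oplus h\in\mathscr U$ and $g'\ge(k\vee h)/4$.

At every observation,

$$\log(g'/g)\ge-\log(4/t)-\log^+g,$$

and at x we also have

$$\log(g'/g)(x)\ge\log k(x)-\log4-\log^+g(x).$$

Since $\log(1/t)\le\log(1/\gamma)+w(x)$, these inequalities give

$$L_n(g')-L_n(g)\ge w(X_n)\Big(\frac{W(X_n)}n-1\Big)-1-\log\frac4\gamma-B .$$

The right side does not depend on g, and a.s. it tends to ∞ along a subsequence. Along that subsequence, a.m.l. estimates eventually satisfy $d_1(\hat f_n,f)\ge\rho\gamma$. ∎

We do not claim the converse in (4.3) without local integrability. The next result shows that, for the usual envelopes, the failure in Theorem (4.1) already occurs for exact maximizers.

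**(4.4) PROPOSITION.** *Let $\psi(x)\ge\kappa/(1+|x|)$ for some κ > 0. Then m.l. estimates for $\mathscr U$ exist a.s. If* (4.1)(ii) *fails, there is a family $\mathscr H$ with $f\in\mathscr H\subset\mathscr U$ for which m.l. estimates exist a.s., and every sequence of them almost surely fails to converge to f.*

PROOF. Every unimodal $u\le\psi$ with a mode $M\in A$ and $\int u\le1$ lies below a member of $\mathscr U$. Indeed, take the maximum of u and

$$\kappa(1+|M|)^{-1}(1+|x-M|)^{-1}1_{[M-R,M+R]}(x),$$

and choose $R\ge0$ to make the integral 1.

Let $L_n(g_j)\to\sup_{\mathscr U}L_n>-\infty$. Since all $\psi(X_i)$ are finite, $g_j(X_1)$ is eventually bounded away from 0. So the modes of the $g_j$ are bounded. By (2.3)(i) and the preceding paragraph, the supremum is attained.

Now choose a nonempty open interval J and constants θ, C > 0 with $2\theta\le f\le\psi\le C\theta$ on J. This is possible near any interior point of $\{f>0\}$ at which ψ is finite. Let $\psi'=\theta$ on J and $\psi'=\psi$ elsewhere, and put $\mathscr U'=\mathscr U(\psi',A)$. The function ψ′ is upper semicontinuous and is at least $(\kappa\wedge\theta)/(1+|x|)$.

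For $k\in\mathscr U$ we have $k/C\le\psi'$, so $k/C$ lies below a member of $\mathscr U'$. Hence

$$\sup_{\mathscr U'}L_n\ge\sup_{\mathscr U}L_n-\log C,$$

and the supremum on the left is attained, as above. If (4.1)(ii) fails, then $\Lambda_\varepsilon=\infty$ a.s. for some ε. So m.l. estimates for $\{f\}\cup\mathscr U'$ lie in $\mathscr U'$ infinitely often. Every member of $\mathscr U'$ is at distance at least θ times the length of J from f. ∎

**(4.5) COROLLARY.** *Let $\mathscr H^a$ be the family of all unimodal densities with mode a, and let $f\in\mathscr H^a$. All a.m.l. estimates are strongly consistent in every subfamily containing f iff*

$$\int f(x)\log\frac1{|x-a|f(x)}\,dx<\infty .$$

PROOF. Take $A=\{a\}$ and $\psi(x)=1/|x-a|$. Then $\varphi=\psi$ and $G_\varepsilon=0$, so only (E) remains. ∎

The integral is the entropy of the pair $(\operatorname{sgn}(X_1-a),\log|X_1-a|)$. By (2.6)(iii) it is finite under an iterated logarithmic moment, whereas the conditions of [12], Corollary (4.5), force $E|\log|X_1-a||<\infty$. In this case sufficiency can also be obtained by applying Wald's method to $g/f$. The converse shows that no weaker condition will do.

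**(4.6) COROLLARY.** *Let $\mathscr H_S$ be the family of all unimodal densities bounded by $S\in(0,\infty)$, and let $f\in\mathscr H_S$.*

(i) *Every sequence of a.m.l. estimates for $\mathscr H_S$, in the sense of* (1.2) *or of* [12], *is strongly consistent.*

(ii) *All a.m.l. estimates are strongly consistent in every subfamily containing f iff*

$$\int f(x)\log^+\frac1{(1+|x|)f(x)}\,dx<\infty .$$

PROOF. Take $A=\mathbb R$ and $\psi=S$. Then (1.1)(a) holds, and $(1+|x|)\varphi(x)$ lies between two positive constants. Apply (4.3)(i) and (4.1). ∎

Part (i) answers Reiss's question. We close with two examples in which the integral test decides the outcome. In both, $A=\mathbb R$ and $\psi(x)\ge1/(1+|x|)$. Hence (R) holds, and $\Psi_0=\psi$ by the first step in the proof of (4.4).

**(4.7) EXAMPLE.** Let $\psi(x)=e^{|x|}$. Then f is bounded and $\varphi(x)\asymp1/(1+|x|)$. Condition (T\*) becomes

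$$E\big[\,|X_1|/\log(2+|X_1|)\,\big]<\infty,$$

and it implies (E) by (2.6)(iii). This moment condition is therefore necessary and sufficient for consistency in $\mathscr U$, and also for consistency in all subfamilies containing f.

For the Cauchy density, m.l. estimates for $\mathscr U$ exist and are not strongly consistent. If $f(x)\asymp1/(x^2\log|x|)$ at infinity, they are strongly consistent although (1.1)(a) fails.

In the latter case $ED_{n-1}(X_n)<\infty$, while $PG_\varepsilon=\infty$ for small ε by (2.5). So (3.4) gives

$$E\Big(\sup_{g\in\mathscr U_{\varepsilon/2}}\sum_{i\le n}\ell_g(X_i)\Big)^+=\infty\quad\text{for every }n .$$

Grouping the observations into blocks, as in [7], thus does not produce an integrable envelope.

**(4.8) EXAMPLE.** Let $0<\alpha<1$, $\beta>0$ and $b=e^{-3}$. Put

$$f(x)=\frac{\alpha2^\alpha}{x(\log(1/x))^{1+\alpha}}\quad(0<x\le e^{-2}),\qquad \psi(x)=\frac{\exp(|x-b|^{-\beta})}{|x|},$$

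with $f(0)=\infty$ and $f=0$ elsewhere. Here $m=0$, $\varphi(x)=1/|x|$ and $G_0(x)=|x-b|^{-\beta}$. For $t\ge2$ we have $\Pr(\log(1/X_1)>t)=(2/t)^\alpha$. So (E) holds, while (1.1)(a) and (T\*) fail for every β.

Uniformly for x near b and $t\ge1$, we have $\Pr(c(x,X_1)>t)\asymp t^{-\alpha}$. Hence $N_0(x)\asymp G_0(x)^\alpha=|x-b|^{-\alpha\beta}$ near b, and $N_0$ is bounded away from b. By Theorem (4.1), all a.m.l. estimates are strongly consistent in every subfamily containing f iff $\alpha\beta<1$.

A peak near b forces a density to forgo the pole of f at 0, and this loss permits values β ≥ 1. The full test (T$_0$) therefore cannot be replaced by (T\*) in general.
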